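# Minimax estimation of delayed effects on recurrent events: a cube-root law in the lag window and its breakdown in the presence of death

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural nested rate models describe how a time-varying exposure changes the rate of a recurrent event over the next $M$ periods, among individuals who may die. Their existing theory holds $M$ fixed and does not say how much data a long lag window requires. We answer this question in the worst case over exposure and death mechanisms, up to constants in the exponent. We assume no unmeasured confounding, positivity with known propensity scores, and bounded effects that vanish after lag $M$. Follow-up lasts $K>2M$ periods, with $K$ at most polynomial in $M$, and the death hazard is at most $q\le 1/K$. For large $M$, the minimax mean squared error for the cumulative effect is $\exp\{\Theta(\Lambda)\}/n$, truncated at a constant, where

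$$\Lambda=\Big\{\frac{M}{\ell}\log\frac{2M}{\ell^{3}}\Big\}^{1/2},\qquad \ell=\min\{\log(1/q),\,M^{1/3}\}.$$

Without death the exponent is $M^{1/3}$. A mortality bound that is polynomially small in $M$ raises it to $M^{1/2}$, even if exposure has no effect on survival and the death mechanism is known. The rate is attained by combining short blocks of inverse probability weights with the blip-down step of g-estimation. By comparison, the variance of the existing sequential g-estimator grows at least like $1.72^M/K$ in one fixed Markov example.

## 1 Introduction

An exposure such as air pollution can raise the risk of hospitalization for weeks or months. The benefit of a lasting reduction is the sum of the effects at all these lags, so an analysis needs a lag window long enough to contain them. A longer window is costly when exposures and covariates influence one another over time, because each delayed effect must be separated from the effects of the exposures that followed it. This cost determines which questions a cohort of a given size can answer.

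Marginal structural models (Robins et al., 2000) achieve the separation with a product of inverse probability weights, whose variance typically grows exponentially in the number of factors. Structural nested models (Robins, 1994; Vansteelandt and Joffe, 2014) instead subtract the effects of later exposures from the outcome, and are often preferred for long exposure histories for this reason. Seaman et al. (2020) developed such a model for survival. Mork et al. (2025) extended it to recurrent events in the presence of death, with one coefficient for each lag. They proved that their sequential estimators are asymptotically linear when the number of lags $M$ is fixed.

Less is known for large $M$. Lewis and Syrgkanis (2021, Theorem 3) bound the error of sequential g-estimation by a quantity that is polynomial in the horizon under weak feedback and exponential under strong feedback. That is an upper bound for one estimator, without death. In offline reinforcement learning, Wang et al. (2021) and Jia et al. (2024) prove lower bounds for models of the value function, while Kallus and Uehara (2022) and Hu and Wager (2023) control the horizon through Markov or mixing assumptions. These results do not cover the model of Mork et al., in which covariate dynamics are unrestricted, the same lag coefficients govern the outcome in every period, and the risk set changes through death.

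In this work we determine the minimax dependence on $M$ in that model when effects vanish after lag $M$. The other conditions are positivity with known propensity scores, bounded effects and event rates, follow-up longer than $2M$ and at most polynomial in $M$, and a death hazard of at most $q\le 1/K$.

We make three contributions under these conditions. First, we prove a cube-root law. Without death, $\exp\{\Theta(M^{1/3})\}$ individuals are necessary and sufficient to estimate the cumulative effect to a small fixed accuracy in the worst case. Second, we show that death breaks this law, and we find the exponent for every $q$. It is already $M^{1/2}$ when $q$ is any fixed negative power of $M$, and the cube root requires $\log(1/q)\gtrsim M^{1/3}$. The loss comes from changes in the composition of the risk set, so it persists when there is no effect on mortality to estimate. Third, we give an estimator that attains the exponent for every $q$, and we show that the sequential estimator does not.

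Several tools are borrowed. Weighting a few steps and using a model for the rest is the idea behind multi-step off-policy methods (Sutton and Barto, 2018, Chapter 7). Bounding a polynomial from below near the unit circle follows Borwein and Erdélyi (1997). The same device gives a cube root in trace reconstruction (De et al., 2017; Nazarov and Peres, 2017), and the tangent disk in our proof appears in Peres and Zhai (2017). Our least favorable exposures adapt noise shaping from signal quantization (Güntürk, 2003) and use a fourth-moment inequality for Sidon sets (Rudin, 1960).

Sections 2 and 3 set out the notation and the model. Section 4 gives the estimator and the minimax theorem, Section 5 compares it with sequential g-estimation, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Notation and Assumptions

We follow $n$ independent, identically distributed individuals for $K$ periods, where period $k$ is the interval $(k,k+1]$. At time $k$, covariates $L_k$ of any dimension are measured. The exposure $A_k\in[0,1]$ is then fixed for the period. Let $D$ be the time of death and $Y(t)=\mathbb I(D\ge t)$. The process $N(t)$ counts recurrent events and stops at $D$. Censoring is administrative only.

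The history $H_k$ consists of everything observed before $A_k$: baseline data, $L_0,\dots,L_k$, $A_0,\dots,A_{k-1}$, and the paths of $N$ and $Y$ up to time $k$. After death we let $A_k$ be an independent uniform variable. The analyst can generate it, and it serves only to keep our weights defined.

Write $N_{(k)}$ and $Y_{(k)}$ for the counterfactual processes when $A_0,\dots,A_k$ keep their observed values and all later exposures are set to zero. The index $k=-1$ means that every exposure is zero. Put $I_-=[0,1/3]$ and $I_+=[2/3,1]$, and fix $\delta\in(0,1/6]$.

**Assumption 1** (Causal assumptions). For every $k$:

a. *Consistency:* $(N_{(k)},Y_{(k)})$ agrees with $(N,Y)$ on $[0,k+1]$.

b. *No unmeasured confounding:* $(N_{(k-1)},Y_{(k-1)})$ is independent of $A_k$ given $H_k$.

c. *Positivity:* the propensity scores $p_k^{\pm}=P(A_k\in I_\pm\mid H_k)$ are at least $\delta$, and they are recorded with the data.

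Part c covers binary exposures and continuous exposures whose density is bounded below. Section 4.3 treats estimated scores.

**Assumption 2** (Mortality and event counts). The hazard of death given the observed past is at most a known number $q$. In addition, $\mathbb E[\{N(k+1)-N(k)\}^2\mid H_k,A_k]\le 6$.

Throughout, we fix $\gamma>1$ and suppose that

$$2M+1\le K\le M^\gamma,\qquad 0\le q\le 1/K. \tag{1}$$

The bound on $q$ ensures that a fixed fraction of the cohort survives follow-up. The letters $c$ and $C$ denote positive constants that depend only on $(\delta,\gamma)$ and may change between occurrences. "Large $M$" means $M\ge M_0(\delta,\gamma)$.

## 3 Structural nested rate model

For a sequence $a=(a_0,a_1,\dots)$, let $\bar a(x)=\int_0^x a_{\lfloor v\rfloor}\,dv$. For an individual alive at time $j$, and for $t\in(j+m,j+m+1]$, the survival model of Seaman et al. (2020) and the rate model of Mork et al. (2025) are

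$$\mathbb E\{Y_{(j)}(t)\mid H_j,A_j\}=\mathbb E\{Y_{(j-1)}(t)\mid H_j,A_j\}\,e^{-A_j\bar\alpha(t-j)}, \tag{2}$$

$$\mathbb E\{dN_{(j)}(t)\mid H_j,A_j,Y_{(j)}(t)=1\}=\mathbb E\{dN_{(j-1)}(t)\mid H_j,A_j,Y_{(j-1)}(t)=1\}+A_j\beta_m\,dt. \tag{3}$$

Thus $\alpha_m$ and $\beta_m$ are the effects at lag $m$ on the death hazard and on the event rate. They include effects transmitted through later covariates.

**Assumption 3** (Lag window). Equations (2) and (3) hold at all lags, with $\alpha_m=\beta_m=0$ for $m>M$, $\|\alpha\|_1\le q$ and $\|\beta\|_1\le1$.

Mork et al. likewise use only lags $0,\dots,M$ when they compute the number of events prevented by an exposure limit. Let $\mathcal P(M,K,q)$ be the set of laws that satisfy Assumptions 1–3. Our main target is the cumulative effect $\beta_+=\sum_{m=0}^M\beta_m$.

The following weight removes the effect on survival of the exposures from time $j$ onward:

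$$w_j(t;a)=\exp\Big\{\sum_{j\le l<t}A_l\,\bar a(t-l)\Big\}.$$

**Lemma 3.1.** *Let $j\le k<K$ and $W=\prod_{l=j}^{K-1}W_l$, where $W_l$ is a bounded function of $(H_l,A_l)$ with $\mathbb E(W_l\mid H_l)=1$. Under Assumptions 1–3, neither*

$$\mathbb E\{WY(t)w_j(t;\alpha)\},\quad t\in(k,k+1],$$

*nor*

$$\mathbb E\Big[W\int_k^{k+1}Y(t)w_j(t;\alpha)\Big\{dN(t)-\sum_{l=j}^k\beta_{k-l}A_l\,dt\Big\}\Big]$$

*depends on the choice of $W$.*

The usual g-estimating equations arise by varying one factor $W_j$. We will vary a block of factors.

## 4 Estimation

### 4.1 Block-weighted estimators

Fix a block length $B\le M+1$. For a pattern $\sigma\in\{-1,+1\}^B$ of low and high exposures, define

$$W_j^\sigma=\prod_{d=0}^{B-1}\frac{\mathbb I(A_{j+d}\in I_{\sigma_d})}{p_{j+d}^{\sigma_d}}.$$

Let $P_n$ denote the average over individuals and over the start times $j=0,\dots,K-2M-1$. For $s=0,\dots,2M$ and $k=j+s$, put

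$$\hat S_s^\sigma(a)=P_n\{W_j^\sigma\,Y(k+1)\,w_j(k+1;a)\},$$

$$\hat Q_s^\sigma(a,b)=\frac{P_n\big[W_j^\sigma\int_k^{k+1}Y(t)w_j(t;a)\{dN(t)-\sum_{m=0}^s b_mA_{k-m}\,dt\}\big]}{P_n\big[W_j^\sigma\int_k^{k+1}Y(t)w_j(t;a)\,dt\big]},$$

where $a_m=b_m=0$ for $m>M$. These are a blipped-down survival probability and a blipped-down event rate. By Lemma 3.1, their population versions at the true parameters are the same for every pattern. We therefore take measurable minimizers

$$\hat\alpha\in\arg\min_{\|a\|_1\le q}\ \max_{s,\sigma}\big|\log\hat S_s^\sigma(a)-\log\hat S_s^{-\sigma}(a)\big|,$$

$$\hat\beta\in\arg\min_{\|b\|_1\le1}\ \max_{s,\sigma}\big|\hat Q_s^\sigma(\hat\alpha,b)-\hat Q_s^{-\sigma}(\hat\alpha,b)\big|. \tag{4}$$

If some $\hat S_s^\sigma$ is zero, both estimates are set to zero. The second step is a linear program.

Three features distinguish (4) from sequential g-estimation. It weights $B$ exposures at once. It uses the lags between $M+1$ and $2M$, at which the effects are zero. Finally, it uses the same start times at every lag, which makes the equations an exact convolution when there is no death.

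### 4.2 Minimax results

With the convention $\log(1/0)=\infty$, define

$$\ell=\min\{\log(1/q),M^{1/3}\},\qquad G=\log(2M/\ell^3),\qquad \Lambda=(MG/\ell)^{1/2}.$$

**Theorem 4.1** (Minimax risk). *Suppose that (1) holds and $M$ is large. For every $n\ge1$:*

*(a) The estimator (4) with $B=\lceil\Lambda\rceil$ satisfies*

$$\sup_{\mathcal P(M,K,q)}\mathbb E\big(\|\hat\alpha-\alpha\|_1^2+\|\hat\beta-\beta\|_1^2\big)\le\frac{e^{C\Lambda}}{n}.$$

*(b) Every estimator $\tilde\beta_+$ of the cumulative effect satisfies*

$$\sup_{\mathcal P(M,K,q)}\mathbb E(\tilde\beta_+-\beta_+)^2\ge c\,\min\Big\{1,\frac{e^{c\Lambda}}{n}\Big\}.$$

*The bound in (b) holds on a pair of laws that share the same distribution of covariates, exposures and death. In both laws $\alpha=0$, and every conditional exposure density lies between $1/2$ and $3/2$.*

Part (a) controls every linear summary of the lag curve with bounded coefficients. This includes $\beta_+$ and the estimate of prevented events per person-period of Mork et al.

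For a sufficiently small fixed $\varepsilon>0$, let $n^*$ be the smallest sample size at which the minimax mean squared error for $\beta_+$ is at most $\varepsilon$. Theorem 4.1 gives $\log n^*\asymp\Lambda$. Subject to (1), this takes the following forms.

| Bound $q$ on the death hazard | Order of $\log n^*$ |
|---|---|
| $q\le\exp(-M^{1/3})$, including $q=0$ | $M^{1/3}$ |
| $q=\exp(-M^{a})$, fixed $0<a<1/3$ | $M^{(1-a)/2}(\log M)^{1/2}$ |
| $q=M^{-a}$, fixed $a>1$, or $q=1/K$ | $M^{1/2}$ |

The longest window that can be estimated uniformly is therefore of order $(\log n)^3$ in the first row and $(\log n)^2$ in the last.

The exponent has the following informal explanation. A block of length $B$ multiplies the variance by $e^{O(B)}$. Without death, an error $u$ in the lag curve enters the equations through a product of polynomials $\Gamma(z)u(z)$, where $\Gamma$ is the response of later exposures to the block. Positivity forces $|\Gamma|\ge e^{-O(\lambda)}$ at some points at distance $1/(B\lambda)$ from the unit circle. Returning from there to the circle costs $e^{O(M/(B\lambda))}$. The total exponent $B+\lambda+M/(B\lambda)$ is smallest at $B=\lambda=M^{1/3}$.

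Death makes the risk set differ between lags and perturbs the convolution by a relative amount of about $q$. Values of $\Gamma$ below $q$ then carry no usable information, which limits $\lambda$ to about $\log(1/q)$. The remaining factor $G$ arises because a lag curve can move through many frequencies and meet a zero of $\Gamma$ at each.

**Remark 4.2.** The lower bound is not caused by collinear exposures. In the least favorable laws, the exposure process continued to time $K$ has a covariance matrix whose smallest eigenvalue is bounded away from zero (Section S3.2).

### 4.3 Estimated exposure models

Suppose that estimates $\hat p_k^\pm\in[\delta,1]$ are fitted on an independent sample and satisfy $\mathbb E(\hat p_k^\pm-p_k^\pm)^2\le r_n^2$ for all $k$. If they replace the true scores in (4), the bound in Theorem 4.1(a) holds with $1/n$ replaced by $1/n+r_n^2$ (Section S2.3). No model is needed for the covariates, the baseline hazard or the baseline event rate.

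## 5 Comparison with sequential g-estimation

Let $U_k$ be independent and uniform on $(-1/2,1/2)$, and put $L_k=U_{k-1}$. Independently in each period, set

$$A_k=\begin{cases}1/2+(U_k-2L_k)/3&\text{with probability }19/20,\\ 1/2+U_k&\text{with probability }1/20.\end{cases}$$

There is no death, and $N$ is an independent Poisson process of rate one. This Markov law does not change with $M$. It belongs to $\mathcal P(M,K,0)$ when $\delta\le1/60$.

**Proposition 5.1.** *Apply the robust sequential estimator of Mork et al. (2025) to this law, using the true nuisance functions and the first $M$ periods as the baseline. As $n\to\infty$, its estimate of $\beta_+$ is asymptotically normal, and the limiting variance at the $\sqrt n$ scale is at least $1.72^M/K$.*

For the same law, $n$ times the mean squared error of (4) is at most $\exp(CM^{1/3})$. The sequential estimator loses because the error at each lag is passed to the next lag and amplified.

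## 6 Discussion

Subtracting later effects does not by itself make a long lag window estimable. Combined with short blocks of weights, it reduces the worst-case exponent to $M^{1/3}$ under our assumptions. Death raises this exponent even when nearly everyone survives. The cause is a change in the association between earlier exposures and later covariates among the survivors, which a correct model for the effect on mortality does not remove.

The theorem concerns the worst case. Its least favorable mechanisms are carefully tuned, and weak feedback permits polynomial dependence on $M$ (Lewis and Syrgkanis, 2021). The constants in our proofs are large, so we draw no numerical conclusion for a window as short as six months. We have also taken (3) as the target. It compares rates among survivors and is not in general an individual-level direct effect (Janvin et al., 2024).

It remains open how to choose $B$ from the data, and whether a doubly robust version of (4) attains the same exponent with slowly converging propensity scores.

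## References

Borwein, P. and Erdélyi, T. (1997). Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46, 1323–1346.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

De, A., O'Donnell, R. and Servedio, R. (2017). Optimal mean-based algorithms for trace reconstruction. *STOC*.

Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 1608–1630.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51, 1561–1585.

Janvin, M., Young, J. G., Ryalen, P. C. and Stensrud, M. J. (2024). Causal inference with recurrent and competing events. *Lifetime Data Anal.* 30, 59–118.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.

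Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70, 3282–3302.

Lewis, G. and Syrgkanis, V. (2021). Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.

Mork, D., Strawderman, R. L., Audirac, M., Dominici, F. and Ertefaie, A. (2025). A structural nested rate model for estimating the effects of time-varying exposure on recurrent event outcomes in the presence of death. arXiv:2506.07910.

Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*.

Peres, Y. and Zhai, A. (2017). Average-case reconstruction for the deletion channel: subpolynomially many traces suffice. *FOCS*.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* 23, 2379–2412.

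Robins, J. M., Hernán, M. A. and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology* 11, 550–560.

Rudin, W. (1960). Trigonometric series with gaps. *J. Math. Mech.* 9, 203–227.

Seaman, S., Dukes, O., Keogh, R. and Vansteelandt, S. (2020). Adjusting for time-varying confounders in survival analysis using structural nested cumulative survival time models. *Biometrics* 76, 472–483.

Sutton, R. S. and Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press.

Vansteelandt, S. and Joffe, M. (2014). Structural nested models and g-estimation: the partially realized promise. *Statist. Sci.* 29, 707–731.

Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.

---

# Supplementary Materials

We identify a sequence $x$ with its generating function $x(z)=\sum_m x_mz^m$, and write $*$ for convolution. For large $M$, condition (1) gives

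$$\log(2M)\le\ell,\qquad q\le e^{-\ell},\qquad 0.8\,\ell\le 0.8\,M^{1/3}\le\Lambda\le M^{1/2}.$$

Hence fixed powers of $M$, $K$ and $e^{\ell}$ can be absorbed into $e^{C\Lambda}$.

## S1 Proof of Lemma 3.1

For $l=j-1,\dots,k$, put $v_l(t)=\exp\{\sum_{i=j}^lA_i\bar\alpha(t-i)\}$ and define

$$Z_l=Y_{(l)}(t)v_l(t),\qquad Z_l'=\int_k^{k+1}v_l(t)\Big\{dN_{(l)}(t)-Y_{(l)}(t)\sum_{i=j}^l\beta_{k-i}A_i\,dt\Big\}.$$

Let $l\ge j$. Multiplying (2) by (3) gives

$$e^{A_l\bar\alpha(t-l)}\,\mathbb E\{dN_{(l)}(t)-Y_{(l)}(t)\beta_{k-l}A_l\,dt\mid H_l,A_l\}=\mathbb E\{dN_{(l-1)}(t)\mid H_l,A_l\}.$$

Together with (2) and Assumption 1b, this yields

$$\mathbb E(Z_l\mid H_l,A_l)=\mathbb E(Z_{l-1}\mid H_l),\qquad \mathbb E(Z_l'\mid H_l,A_l)=\mathbb E(Z_{l-1}'\mid H_l).$$

Both sides vanish for individuals who died before $l$.

By consistency, $Z_k$ and $Z_k'$ are the observed variables in the lemma. They are determined by time $k+1$, so the factors $W_l$ with $l>k$ integrate to one. The last display then removes $W_k,W_{k-1},\dots,W_j$ in turn. What remains is $\mathbb EZ_{j-1}$ or $\mathbb EZ'_{j-1}$, and neither involves $W$. ∎

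## S2 The upper bound

### S2.1 Deterministic lemmas

Call an array $\Gamma^\sigma_{s,d}$ *admissible* if $|\Gamma^\sigma_{s,d}|\le1$ always, and $\sigma_d\Gamma^\sigma_{s,d}\ge1/3$ whenever $d<B$.

**Lemma S1.** *If $\Gamma$ is admissible and $|\sum_{m\le s}\Gamma^\sigma_{s,s-m}x_m|\le\eta$ for all $\sigma$ and all $s\le M$, then $\sum_{m\le M}|x_m|\le4^{\lceil(M+1)/B\rceil}\eta$.*

*Proof.* Let $X_s=\sum_{m\le s}|x_m|$, with $X_s=0$ for $s<0$. Choosing $\sigma_d$ to be the sign of $x_{s-d}$ gives $(X_s-X_{s-B})/3\le\eta+X_{s-B}$. Thus $X_s+\eta\le4(X_{s-B}+\eta)$, and the claim follows by iteration. ∎

**Lemma S2.** *Let $g$ be a polynomial with $|g|\le1$ on the unit disk and $|g(0)|\ge e^{-T}$. Let $0<h\le1/2$ and $0<\kappa\le1$. On any interval in $[0,1-h]$ of length $\kappa h$, the average of $\log(1/|g|)$ is at most $\{6+2\log(1/\kappa)\}T/h$.*

*Proof.* Factor out the Blaschke product over the zeros $a$ of $g$ in the open disk. This gives

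$$\log\frac1{|g(x)|}=\mathcal H(x)+\sum_a\log\Big|\frac{1-\bar ax}{x-a}\Big|,$$

where $\mathcal H\ge0$ is harmonic and $\mathcal H(0)+\sum_a(1-|a|)\le T$. Harnack's inequality gives $\mathcal H(x)\le2\mathcal H(0)/h$.

Fix a zero and put $t=1-|a|$ and $y=1-x\ge h$. Since $|1-\bar ax|^2-|x-a|^2\le4yt$ and $|x-a|\ge|y-t|$, its term is at most $\log(1+2t/|y-t|)$. If $t\le h/2$, this is at most $4t/h$. If $t>h/2$, the average is largest when the interval is centered at $y=t$, where it is at most

$$1+\log\{1+4t/(\kappa h)\}\le\{6+2\log(1/\kappa)\}\,t/h.$$

Summing over the zeros proves the lemma. ∎

**Lemma S3.** *There is an absolute constant $C_1$ such that the following holds when $M$ is large, $\ell\ge C_1\log M$ and $B=\lceil\Lambda\rceil$. Let $\Gamma^\sigma=(\Gamma^\sigma_0,\dots,\Gamma^\sigma_{2M})$ be admissible, with no dependence on $s$. If $u\in\mathbb R^{M+1}$ satisfies*

$$|(\Gamma^\sigma*u)_s|\le\eta+e^{-\ell/2}\sum_{m\le s}|u_m|\quad\text{for all }\sigma\text{ and }s\le2M, \tag{S1}$$

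*then $\|u\|_1\le e^{C\Lambda}\eta$.*

*Proof.* Assume $u\ne0$. Put

$$\theta=C_2\Lambda/M,\quad\kappa=\ell/(500\,\theta M),\quad r=3/B,\quad h=\theta/r,\quad\rho=1-\theta.$$

Then $C_2G/(3\ell)\le h\le C_2G/\ell$. Also $\log2\le G\le2\log M$ and $0.8\le\Lambda/\ell\le e^G$. Choose $C_2$ large, and then $C_1$ large. We obtain $\kappa\le1$, $h\le1/2$, $r\le1/2$, $\theta M\ge\ell$, and

$$\frac{24+8\log(1/\kappa)}{h}+48\kappa\theta M+6\log(M+1)\le\frac{\ell}{4}. \tag{S2}$$

Let $I=[\rho-\kappa\theta,\rho]$ and $\mathcal U=\sum_m|u_m|\rho^m$.

*A lower bound for $u$.* By Parseval's identity and the Cauchy–Schwarz inequality, some $\omega$ with $|\omega|=1$ has $|u(\omega\rho)|\ge\mathcal U/\sqrt{M+1}$. The polynomial

$$v\mapsto u\{\omega(\rho-2\kappa\theta v)\}\big/\big(\mathcal Ue^{4\kappa\theta M}\big)$$

is bounded by one on the unit disk. Apply Lemma S2 to it on $[0,1/2]$. The average of $\log\{\mathcal U/|u(\omega x)|\}$ over $x\in I$ is then at most $48\kappa\theta M+6\log(M+1)$.

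*A lower bound for $\Gamma$.* We have $|\mathrm{Re}\,\omega^d|+|\mathrm{Im}\,\omega^d|\ge1$. So one of the two patterns $\sigma_d=\operatorname{sign}\mathrm{Re}\,\omega^d$ and $\sigma_d=\operatorname{sign}\mathrm{Im}\,\omega^d$, with $\operatorname{sign}0=1$, satisfies

$$|\Gamma^\sigma\{\omega(1-r)\}|\ge\frac{\{1-(1-r)^B\}/6-(1-r)^B}{r}\ge\frac1{10r}.$$

Here we used $(1-r)^B\le e^{-3}$. Fix this pattern and define

$$g(v)=(r/4)(1-v)^2\,\Gamma^\sigma\{\omega(1-r+rv)\}.$$

For $|v|=1$ and $z=1-r+rv$, we have $1-|z|^2=r(1-r)|1-v|^2$, and hence $1-|z|\ge r|1-v|^2/4$. Since $|\Gamma^\sigma(z)|\le1/(1-|z|)$, it follows that $|g|\le1$ on the disk. Also $|g(0)|\ge1/40>e^{-4}$. Apply Lemma S2 on $[1-h-\kappa h,1-h]$. The average of $\log\{1/|\Gamma^\sigma(\omega x)|\}$ over $x\in I$ is then at most $\{24+8\log(1/\kappa)\}/h$.

*Conclusion.* By (S2), some $x\in I$ has $|\Gamma^\sigma(\omega x)u(\omega x)|\ge e^{-\ell/4}\mathcal U$. We now bound the same product from above. Use (S1) for its coefficients up to degree $2M$. The higher coefficients involve only those $\Gamma^\sigma_d$ with $d>M$. Because $1/(1-x)\le1/\theta\le M$,

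$$e^{-\ell/4}\,\mathcal U\le M\eta+M(e^{-\ell/2}+e^{-\theta M})\,\mathcal U\le M\eta+\tfrac12e^{-\ell/4}\,\mathcal U.$$

Therefore $\|u\|_1\le\rho^{-M}\mathcal U\le2Me^{2\theta M+\ell/4}\eta\le e^{C\Lambda}\eta$. ∎

### S2.2 Proof of Theorem 4.1(a)

**Sampling error.** Let $\Xi$ be the largest absolute deviation from its expectation, over all $s$ and $\sigma$, among the following averages:

- $\hat S^\sigma_s(\alpha)$, and the numerator and denominator of $\hat Q^\sigma_s(\alpha,\beta)$;
- $P_n\{W_j^\sigma Y(j)\}$ and $P_n\{W_j^\sigma Y(j+2M+1)\}$;
- $P_n[W_j^\sigma\{N(j+s+1)-N(j+s)\}]$.

For $\|a\|_1\le q$ and $t\le j+2M+1$, we have $|\log w_j(t;a)|\le(2M+1)q\le1$. Each summand therefore has second moment at most $C\delta^{-2B}$, and

$$\mathbb E\Xi^2\le CM(2/\delta^2)^B/n\le e^{C\Lambda}/n. \tag{S3}$$

Iterated conditioning and Assumption 2 show that all the expectations are bounded by $C$, and that

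$$\mathbb E\{W_j^\sigma Y(j+2M+1)\}\ge(1-q)^K\ge\tfrac14,$$

$$\mathbb E[W_j^\sigma\{Y(j)-Y(j+2M+1)\}]\le(2M+1)q.$$

Until the last step we work on the event $\Xi\le e^{-\ell}$. On this event, every $\hat S^\sigma_s(a)$ and every denominator of $\hat Q$ is at least $1/(5e)$.

**The coefficient arrays.** Let $J_s$ be either $Y(k+1)w_j(k+1;a)$ or $\int_k^{k+1}Y(t)w_j(t;a)\,dt$, for some $\|a\|_1\le q$. Define

$$\Gamma^\sigma_{s,d}=\frac{P_n(W_j^\sigma J_sA_{j+d})}{P_n(W_j^\sigma J_s)}-\frac{P_n(W_j^{-\sigma}J_sA_{j+d})}{P_n(W_j^{-\sigma}J_s)}.$$

Define $\Gamma^\sigma_d$ in the same way, with $Y(j)$ in place of $J_s$. Both arrays are admissible. Indeed, each term is a weighted mean of exposures in $[0,1]$, and for $d<B$ the weights confine those exposures to $I_{\sigma_d}$ or $I_{-\sigma_d}$. Moreover $P_n\{W_j^\sigma|J_s-Y(j)|\}\le C(Mq+\Xi)$, so

$$|\Gamma^\sigma_{s,d}-\Gamma^\sigma_d|\le CMe^{-\ell}. \tag{S4}$$

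Admissibility and (S4) also hold for averages of such arrays over $a$.

**Stability.** Let $x\in\mathbb R^{M+1}$, extended by zeros. Let $\tilde x$ be either $x$ or its sequence of partial sums. We claim that, for any of these arrays,

$$\max_{s,\sigma}\Big|\sum_{m\le s}\Gamma^\sigma_{s,s-m}\tilde x_m\Big|\le\eta\quad\Longrightarrow\quad\|x\|_1\le e^{C\Lambda}\eta. \tag{S5}$$

We may take $C_1\ge6$. If $\ell<C_1\log M$, then $G\ge\frac12\log M$ and $\Lambda\ge cM^{1/2}$, so Lemma S1 proves (S5).

Otherwise, use (S4) to replace $\Gamma^\sigma_{s,d}$ by $\Gamma^\sigma_d$. In the case of partial sums, also subtract the equation at $s-1$ from the equation at $s$. In both cases,

$$|(\Gamma^\sigma*x)_s|\le2\eta+CM^2e^{-\ell}\sum_{m\le s}|x_m|.$$

Since $CM^2e^{-\ell}\le e^{-\ell/2}$, Lemma S3 proves (S5).

**The death parameters.** By Lemma 3.1, the first criterion in (4) is at most $C\Xi$ at $\alpha$. It is therefore at most $C\Xi$ at $\hat\alpha$. Note that

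$$\log w_j(k+1;a)=\sum_{m\le s}A_{k-m}(a_0+\dots+a_m).$$

Integrate the derivative of $\log\hat S^\sigma_s-\log\hat S_s^{-\sigma}$ along the segment from $\alpha$ to $\hat\alpha$. This gives the hypothesis of (S5) for the partial sums of $\hat\alpha-\alpha$, with $\eta=C\Xi$. Hence $\|\hat\alpha-\alpha\|_1\le e^{C\Lambda}\Xi$.

**The rate parameters.** By Lemma 3.1, the second criterion is at most $C\Xi$ at $(\alpha,\beta)$. Replacing $\alpha$ by $\hat\alpha$ changes each $w_j$, and so each $\hat Q$, by at most $CM\|\hat\alpha-\alpha\|_1$. The criterion is thus at most $e^{C\Lambda}\Xi$ at both $(\hat\alpha,\beta)$ and $(\hat\alpha,\hat\beta)$. Since $\hat Q$ is affine in $b$, (S5) applies to $\hat\beta-\beta$ and gives $\|\hat\beta-\beta\|_1\le e^{C\Lambda}\Xi$.

**The risk.** Off the event $\Xi\le e^{-\ell}$, both errors are at most $2\le2e^\ell\Xi$. So both errors are always at most $e^{C\Lambda}\Xi$, and (S3) completes the proof. ∎

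### S2.3 Estimated propensity scores

Define $\Xi$ as the deviation of the averages with estimated weights $\hat W$ from the expectations with the true weights. We have

$$|\hat W_j^\sigma-W_j^\sigma|\le\delta^{-B-1}\sum_{d<B}|\hat p^{\sigma_d}_{j+d}-p^{\sigma_d}_{j+d}|.$$

Conditioning on the training sample and applying the Cauchy–Schwarz inequality to the bias gives $\mathbb E\Xi^2\le e^{C\Lambda}(1/n+r_n^2)$. The rest of the proof used only $\Xi$, the nonnegativity of the weights and their support.

## S3 The lower bound

We first build a feedback filter $\psi$ and an exposure process that implements it without violating positivity. We then show that a lag curve $u$ is hard to detect if each coefficient of $\psi u$ is either very small or can be cancelled by selective death. Finally, we construct such curves.

### S3.1 The filter

Fix integers $R,\lambda\ge1$ and a real number $B$ with

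$$\max\{R^5,M^{1/3}/4\}\le B\le M. \tag{S6}$$

Put $\theta=1/(B\lambda)$ and $x_r=\theta(R-r)/R$ for $r=1,\dots,R$. Let $\omega_R=0$ and

$$\omega_r=\frac\pi4+\frac{r+2Rr^2}{4R^3}\in[\pi/4,\pi/2],\qquad r<R.$$

For $r,r'<R$, the integer $r+r'+2R(r^2+r'^2)$ determines $r+r'$ and then the pair $\{r,r'\}$. Hence the sums $\omega_r+\omega_{r'}$ of different unordered pairs are at least $1/(4R^3)$ apart. Define

$$f_r(z)=\Big(\frac{1-e^{x_r+i\omega_r}z}{1-e^{-\theta+i\omega_r}z}\Big)^{\lambda},\qquad\Psi=f_R\prod_{r<R}f_r\bar f_r,\qquad\psi(z)=\Psi(z^4),\qquad\Phi=\psi-1,$$

where $\bar f_r$ has $-\omega_r$ in place of $\omega_r$. The coefficients of $\psi$ are real, and $\psi_0=1$.

**Lemma S4.** *Any subproduct of the $2R-1$ factors of $\Psi$ has modulus at most $e$ on the closed unit disk. Moreover, $\|\Phi\|_2^2\le CB^{-3/5}$, and there is a constant $C_3\ge1$ such that*

$$\|\Phi*y\|_4\le C_3B^{-1/4}\|y\|_2$$

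*for every finitely supported sequence $y$.*

*Proof.* For $|v|=1$ and $a>0$, we have $|1-av|^2=(1-a)^2+a|1-v|^2$. So for $0\le x\le\theta$, the ratio $(1-e^xv)/(1-e^{-\theta}v)$ has modulus at most $e^\theta$, and it differs from one by at most $C\theta/|\arg v|$. Each factor is thus bounded by $e^{1/B}$, which proves the first claim. It also follows that

$$|f_r(e^{i\omega})-1|\le C\phi(\omega+\omega_r),\qquad\phi(\omega)=\frac1{1+B\|\omega\|},$$

where $\|\omega\|$ is the distance to $2\pi\mathbb Z$.

Telescoping the product writes $\Psi-1$ as a sum of $2R-1$ terms, bounded on the circle by $C\phi(\omega\pm\omega_r)$. Since $\int\phi^2\le C/B$, we get $\|\Phi\|_2^2\le CR^2/B\le CB^{-3/5}$.

For the last claim it suffices to treat $\Psi-1$, because $\Phi$ acts separately on the four residue classes. Split the terms into three groups, with frequencies $+\omega_r$, $-\omega_r$ and $0$. Let $\Theta$ be the sum of one group, and let $\star$ denote convolution on the circle. Parseval's identity applied to $(\Theta*y)^2$, followed by the Cauchy–Schwarz inequality, gives

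$$\|\Theta*y\|_4^4\le\|y\|_2^4\,\sup_\omega\big(|\Theta|^2\star|\Theta|^2\big)(\omega).$$

We have $\phi^2\star\phi^2\le C\phi^2/B$. For the first group, Minkowski's inequality therefore gives

$$\big(|\Theta|^2\star|\Theta|^2\big)^{1/2}(\omega)\le CB^{-1/2}\sum_{r,r'<R}\phi(\omega+\omega_r+\omega_{r'})\le CB^{-1/2}\big(2+8R^5/B\big).$$

The second step holds because at most two ordered pairs have $\|\omega+\omega_r+\omega_{r'}\|<1/(8R^3)$. The second group is symmetric, and the third has a single term. ∎

### S3.2 The exposure process

Put $c_0=1/24$, and let $[x]$ denote $x$ clipped to $[-c_0,c_0]$. The covariates $L_k=\zeta_k$ are independent random signs. For any exposure sequence, define recursively

$$F_k=\sum_{d=1}^k\psi_d\xi_{k-d},\qquad\xi_k=A_k-\tfrac12-c_0\zeta_k-F_k.$$

Thus

$$A-\tfrac12-c_0\zeta=\psi*\xi \tag{S7}$$

holds identically, including under interventions.

Given the past, let $A_k$ have density $1+12(\mu_k-\frac12)(a-\frac12)$ on $[0,1]$, where $\mu_k=\frac12+c_0\zeta_k+[F_k]$. This density has mean $\mu_k$ and lies between $1/2$ and $3/2$. The process runs to time $K$ and is observed until death.

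Put $\Delta_k=A_k-\mu_k$ and $\chi_k=[F_k]-F_k$. Then $\xi=\Delta+\chi$, and $\Delta$ is a martingale difference sequence bounded by one.

**Lemma S5.** *For large $M$, $P(\max_{k<K}|\xi_k|>2\sqrt B)\le e^{-cB}$.*

*Proof.* Write $F=F^0+F^1$, where $F^0=\Phi*\Delta$ and $F^1=\Phi*\chi$. Let

$$Z(\Delta)=\big\|(|F^0_k|-c_0/4)_+\big\|_4,$$

with the norm taken over $k<K$. The inequality $(v-a)_+\le v^2/(4a)$ gives

$$|\chi_k|=(|F_k|-c_0)_+\le24\big\{(|F^0_k|-c_0/4)_+^2+(F^1_k)^2\big\}.$$

Put $X_k=B^{-1/2}(\sum_{l\le k}\chi_l^2)^{1/2}$ and $X_{-1}=0$. The values $F^1_0,\dots,F^1_k$ involve only $\chi_0,\dots,\chi_{k-1}$. Lemma S4 therefore yields

$$X_k\le24\big(B^{-1/2}Z^2+C_3^2X_{k-1}^2\big).$$

Let $X^*=1/(48C_3^2)$. If $Z^2\le X^*B^{1/2}/48$, induction gives $X_k\le X^*$ for all $k$, and then $|\xi_k|\le1+\sqrt B$.

It remains to bound $P(Z>cB^{1/4})$. The function $Z$ is convex, and by Lemma S4 it is Lipschitz with constant $C_3B^{-1/4}$. A centered variable in $[-1,1]$ is dominated in convex order by a random sign, which is in turn dominated by a $N(0,\pi/2)$ variable. Replace the coordinates of $\Delta$ one at a time, starting with the last. For $t>0$ this gives $\mathbb Ee^{tZ(\Delta)}\le\mathbb Ee^{tZ(\tilde\Delta)}$, where $\tilde\Delta$ has independent $N(0,\pi/2)$ coordinates.

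A function of a standard Gaussian vector with Lipschitz constant $L$ has centered moment generating function at most $e^{t^2L^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Also, by Lemma S4, (1) and (S6),

$$\{\mathbb EZ(\tilde\Delta)\}^4\le CK\exp(-cB^{3/5})\le1.$$

Hence $\mathbb Ee^{tZ(\Delta)}\le\exp(t+Ct^2B^{-1/2})$. Markov's inequality, with $t$ a small multiple of $B^{3/4}$, completes the proof. ∎

We can now verify Remark 4.2. By the Azuma–Hoeffding inequality, $\max_k|F^0_k|\le c_0$ outside an event of probability $2K\exp(-cB^{3/5})$. When this bound holds, $\chi\equiv0$ by induction. So $A-\frac12$ differs from $c_0\zeta+\psi*\Delta$ by a vector whose expected squared norm tends to zero. Since $\zeta$ and $\Delta$ are uncorrelated, the smallest eigenvalue of the covariance matrix of $A$ is at least $c_0^2/2$ for large $M$.

### S3.3 Death and recurrent events

**Lemma S6.** *Let $u$ be a real sequence supported on the even lags in $[0,M]$, with $\|u\|_1=1$ and $\sum_mu_m\ge1/2$. Let $\epsilon=\psi*u$. Suppose that, for every $s<K$,*

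$$|\epsilon_s|\le\eta\qquad\text{or}\qquad|\epsilon_s|\le q^3|u_m|\ \text{ for some }1\le m<s. \tag{S8}$$

*If $M$ is large, then for each $\tau\in[0,1/2]$ there is a law $P_\tau\in\mathcal P(M,K,q)$ with $\alpha=0$ and $\beta=\tau u$. These laws have the same distribution of covariates, exposures and death, and*

$$\mathrm{KL}(P_\tau\,\|\,P_0)\le\tau^2K\big(4K^2B\eta^2+e^{-cB}\big).$$

*Proof.* **Construction.** Let $\mathcal S=\{s<K:|\epsilon_s|>\eta\}$. For $s\in\mathcal S$, let $m(s)$ be a lag supplied by (S8). It is even and positive. Put $\xi^\circ_k=\xi_k\,\mathbb I(|\xi_k|\le2\sqrt B)$. For $0\le k<K$, define

$$T_{k,l}=-\frac1{c_0}\sum_{s\in\mathcal S:\ s\le k,\ m(s)=k-l}\frac{\epsilon_s}{u_{m(s)}}\,\xi^\circ_{k-s},$$

and set $T_{k,l}=0$ for other $k$. These variables have three properties:

- $T_{k,l}$ depends only on covariates and exposures before time $l$, because $s>m(s)$.
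- $T_{k,l}=0$ unless $k-l$ is even and positive.
- $\sum_l|T_{k,l}|\le48K\sqrt B\,q^3\le q/8$, because $B\le K\le1/q$.

Let $\varpi$ be the continuous piecewise linear function that equals one on $[0,1]$ and vanishes outside $(-1,2)$. Put $T_l(t)=\sum_k\varpi(t-k)T_{k,l}$. Given the covariates and exposures, let the survival function be

$$S(t)=e^{-qt/2}\prod_l\{1+\zeta_lT_l(t)\}.$$

Then $S(0)=1$, and $S$ on $[0,k+1]$ is determined by $H_k$. Since $\sum_l|T_l'(t)|\le q/4$ and $|T_l(t)|\le1/2$, the hazard lies in $[0,q]$.

While the individual is alive in period $k$, let events occur with intensity $1+\tau g_k$, where

$$g_k=\sum_{l\le k}u_{k-l}\big\{A_l-\tfrac12-c_0(\zeta_l-T_{k,l})\big\}.$$

We have $|g_k|\le1$ for all exposure values. Generate covariates, exposures, death and events from independent sources of noise, and define counterfactuals by substituting exposure values in these formulas. Assumptions 1 and 2 then hold.

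**The structural models.** Fix $j\le k$ and $t\in(k,k+1]$. Condition on $(H_j,A_j)$ and on survival to $j$. Assign any fixed values to the exposures from time $j$ onward.

The factors of $S(t)$ with $l\le j$ are determined by $H_j$, and so is $S(j)$. The other factors integrate to one, as we see by averaging over the signs $\zeta_l$ in decreasing order of $l$. Survival therefore does not depend on the assigned exposures, and (2) holds with $\alpha=0$.

If $u_{k-l}\ne0$, then $k-l$ is even. In that case $T_{k-1,l}=T_{k+1,l}=0$ and $T_l(t)=T_{k,l}$. For $l>j$, averaging over $\zeta_l$ gives

$$\mathbb E\{(1+\zeta_lT_{k,l})(\zeta_l-T_{k,l})\mid\zeta_0,\dots,\zeta_{l-1}\}=0$$

under the assigned exposures. Thus $\zeta_l-T_{k,l}$ has mean zero among the survivors at $t$. For $l\le j$, it is determined by $H_j$. The rate among survivors is consequently a function of $H_j$ plus $\tau\sum_{l=j}^ku_{k-l}a_l$, where $a_l$ are the assigned exposures. This proves (3) with $\beta=\tau u$ at all lags.

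**The divergence.** By (S7),

$$g_k=\sum_{s\le k}\epsilon_s\xi_{k-s}-\sum_{s\in\mathcal S,\ s\le k}\epsilon_s\xi^\circ_{k-s}.$$

When $\max_k|\xi_k|\le2\sqrt B$, the terms with $s\in\mathcal S$ cancel and $|g_k|\le2K\sqrt B\eta$. Otherwise $|g_k|\le1$. The two laws differ only in the event intensity, and $x\log x-x+1\le(x-1)^2$. So the divergence is at most $\tau^2\sum_k\mathbb Eg_k^2$, and Lemma S5 gives the result. ∎

### S3.4 A lag curve that needs no deaths

For an integer $\nu$, let

$$b(y)=\Big\{\frac{1-y^\nu}{\nu(1-y)}\Big\}^\lambda.$$

Its coefficients are nonnegative and sum to one, and its degree is less than $\nu\lambda$.

Take $R=1$, $B=\lambda=\lfloor(M/32)^{1/3}\rfloor$, $\nu=8\lambda^2$ and $u(z)=b(z^4)$. Condition (S6) holds, and $u$ has degree at most $32\lambda^3\le M$. On the unit circle,

$$|\psi(z)u(z)|=\Big|\frac{1-z^{4\nu}}{\nu(1-e^{-\theta}z^4)}\Big|^\lambda\le\Big(\frac4{\nu\theta}\Big)^\lambda=2^{-\lambda}.$$

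So (S8) holds with $\eta=2^{-B}$, for every $q\ge0$, and $B\ge cM^{1/3}$.

### S3.5 A lag curve that uses death

Let $R=\lfloor(M/\ell^3)^{1/20}\rfloor$, and suppose that $R\ge R_0$ for a sufficiently large absolute constant $R_0$. Then $\ell=\log(1/q)$. Put

$$\lambda=\lceil16\ell/\log R\rceil,\qquad B=(M/\lambda)^{1/2},\qquad\theta=1/(B\lambda)=B/M.$$

Since $\ell\ge\log R$, we have $\lambda\le17\ell/\log R\le\ell$. Hence $B\ge(M/\ell)^{1/2}\ge\max\{R^{10},M^{1/3}\}$, and (S6) holds. Since $\log R\ge cG$, we also have $B\ge c\Lambda$.

Define

$$\nu=\lceil R/\theta\rceil,\qquad d_0=\nu\lambda,\qquad d_1=\Big\lfloor\frac M{8(R+2)}\Big\rfloor,\qquad t_r=rd_1.$$

Then $d_0\le2RM^{1/2}\lambda^{3/2}\le2MR^{-9}$, so $2d_0<d_1$.

**The envelope.** Let $V$ be the continuous nondecreasing function whose logarithm has slope $x_r$ on $[t_r,t_{r+1}]$ and slope $x_1$ to the left of $t_1$, with $V=1$ to the right of $t_R$. Let $V_r(m)=V(t_r)e^{x_r(m-t_r)}$ extend its $r$th piece. Adjacent slopes differ by $\theta/R$, and $d_0\theta/R\le2\lambda$. Thus

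$$V_r\le e^{2\lambda}V\quad\text{on }[t_r-d_0,\ t_{r+1}+d_0]. \tag{S9}$$

Also

$$V(t_1)=\exp\{-d_1\theta(R-1)/2\}\le e^{-cB}. \tag{S10}$$

**The pieces.** Put $h_r=1$ for $r<R$ and $h_R=3Re^{2\lambda}$. With $y=e^{x_r+i\omega_r}z$ and $b$ as in Section S3.4, define

$$u^{(r)}(z)=h_rV_r(0)\,b(y)\sum_{m=t_r-d_0}^{t_{r+1}}y^m.$$

Its $m$th coefficient is $h_rV_r(m)e^{i\omega_rm}\Omega_r(m)$. The window $\Omega_r$ takes values in $[0,1]$, equals one on $[t_r,t_{r+1}]$, and vanishes outside $[t_r-d_0,t_{r+1}+d_0]$. It sums to $d_2=d_0+d_1+1$.

Taking real parts of coefficients, set

$$u^\circ(z)=\sum_{r\text{ even}}\mathrm{Re}\,u^{(r)}(z^4)+z^2\sum_{r\text{ odd}}\mathrm{Re}\,u^{(r)}(z^4).$$

The pieces have disjoint supports, all on positive even lags not exceeding $M$. The last piece is nonnegative, with sum $h_Rd_2$. By (S9), the other pieces have total $\ell_1$ norm at most $Re^{2\lambda}d_2=h_Rd_2/3$. Hence $u=u^\circ/\|u^\circ\|_1$ satisfies $\sum_mu_m\ge1/2$, and $\|u^\circ\|_1\ge1$.

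**The filtered pieces.** For $e^{-x_r}\le|z|\le1$, we have

$$|f_r(z)b(y)|=\Big|\frac{1-y^\nu}{\nu(1-e^{-\theta+i\omega_r}z)}\Big|^\lambda\le(4/R)^\lambda|y|^{d_0}.$$

The other factors of $\Psi$ contribute at most $e$, by Lemma S4. Apply Cauchy's estimate on the circles $|z|=e^{-x_r}$ and $|z|=1$. It gives

$$|(\Psi*u^{(r)})_s|\le eMh_r(4/R)^\lambda\,V_r\big(\min\{s,\,t_{r+1}+d_0\}\big).$$

The left side is zero for $s<t_r-d_0$. Now use (S9) and the monotonicity of $V$, and sum over $r$. With $\epsilon^\circ=\psi*u^\circ$ and $s'=\lfloor s/4\rfloor$, we obtain

$$|\epsilon^\circ_s|\le9M^3(4e^4/R)^\lambda V(s')\le9M^3R^{-\lambda/2}V(s')\le q^4V(s'). \tag{S11}$$

The last step uses $R^{-\lambda/2}\le q^8$ and $M\le1/q$.

**Verification of (S8).** If $s'\le t_1+1$, then (S10) and (S11) give $|\epsilon^\circ_s|\le e^{-cB}$.

Otherwise, put $m'=\min\{s'-1,t_{R+1}\}$. Both $m'-1$ and $m'$ lie in one interval $[t_r,t_{r+1}]$, where $\Omega_r=1$ and $V_r=V$. Since $\omega_r\in[\pi/4,\pi/2]\cup\{0\}$, one of these two indices, say $m''$, has $|\cos(\omega_rm'')|\ge\sin(\pi/8)>1/3$. Also $V(m'')\ge e^{-2\theta}V(s')$. So $u^\circ$ has a coefficient of modulus at least $V(s')/4$ at lag $4m''$ or $4m''+2$. This lag is positive and less than $s$. By (S11), the second alternative in (S8) holds at $s$.

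After division by $\|u^\circ\|_1$, condition (S8) therefore holds with $\eta=e^{-cB}$.

### S3.6 Proof of Theorem 4.1(b)

If $(M/\ell^3)^{1/20}<R_0$, then $\Lambda\le CM^{1/3}$, and we use Section S3.4. Otherwise we use Section S3.5. In both cases $B\ge c\Lambda$ and $\eta\le e^{-cB}$. For large $M$, Lemma S6 gives

$$\mathrm{KL}(P_\tau\,\|\,P_0)\le\tfrac12\tau^2e^{-c\Lambda}.$$

With this value of $c$, take $\tau^2=\min\{1/4,\,e^{c\Lambda}/n\}$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. Their cumulative effects differ by at least $\tau/2$. Any estimator therefore has error at least $\tau/4$ with probability at least $1/4$ under one of the two laws. Its mean squared error under that law is at least $\tau^2/64$. ∎

## S4 Proof of Proposition 5.1

In this example $\mu_k=\mathbb E(A_k\mid H_k)=\frac12-\frac{19}{30}L_k$. Put $\Delta_k=A_k-\mu_k$. Direct calculation gives

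$$v:=\mathbb E\Delta_k^2=\frac{159}{10800},\qquad\mathbb E(\Delta_kA_{k+1})=-\frac{209}{10800},\qquad\mathbb E(\Delta_kA_{k+d})=0\quad(d\ge2).$$

Let $\varrho=209/159$ and $N_k=N(k+1)-N(k)$. With the true nuisance functions, the sequential estimator $\check\beta$ solves, for $m=0,\dots,M$,

$$\sum_{i=1}^n\sum_{k=M}^{K-1}\Delta_{i,k-m}\Big(N_{ik}-1-\sum_{j<m}A_{i,k-j}\check\beta_j-\Delta_{i,k-m}\check\beta_m\Big)=0.$$

Divide by $n(K-M)$. The coefficient matrix converges in probability to the lower bidiagonal matrix with $v$ on the diagonal and $-\varrho v$ below it. For one individual, the scores

$$(K-M)^{-1}\sum_k\Delta_{k-m}(N_k-1),\qquad m=0,\dots,M,$$

are centered and uncorrelated, each with variance $v/(K-M)$. The central limit theorem shows that $\sqrt n\sum_m\check\beta_m$ is asymptotically normal, with variance

$$\frac1{(K-M)v}\sum_{s=0}^M(1+\varrho+\dots+\varrho^s)^2\ge\frac{\varrho^{2M}}K\ge\frac{1.72^M}K.\qquad∎$$
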